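# Strategyproof Facility Location with Scaling Effects Beyond Single-Peakedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of He, Lam and Li, an agent's cost is her distance to the facility times a scaling factor that depends on the facility's position. They characterized the continuous, anonymous and strategyproof mechanisms for scaling functions that induce single-peaked preferences. We remove single-peakedness. Our characterization holds for all *regular* scaling functions, a class containing every piecewise polynomial, every analytic and every single-peaked case. We show that a deterministic strategyproof mechanism whose range is an interval is computed by a procedure in which the agents slide phantoms. For mechanisms that are continuous or anonymous, this gives an exact characterization, which becomes an explicit list of generalized medians when the scaling function is piecewise linear. We also determine exactly which regular scaling functions force surjective strategyproof mechanisms to be dictatorships, as He, Lam and Li conjectured. Finally, we give tight worst-case approximation ratios for total and maximum cost over all deterministic strategyproof mechanisms.

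## 1 Introduction

In the facility location problem, agents report positions on an interval and a mechanism chooses where to build. He, Lam and Li [10] proposed a variant in which some sites serve better than others. A continuous scaling function $q$ is given, and a facility at $y$ costs $q(y)|x-y|$ to an agent at $x$. An agent may then prefer a distant site to a nearer one on the same side, so her preference need not be single-peaked.

Their main characterization [10, Theorem 5] covers the scaling functions for which this never happens. For these, a continuous mechanism is anonymous and strategyproof exactly when it returns the median of the reports and $n+1$ phantom points. They left open the characterization of surjective strategyproof mechanisms for general scaling functions, and conjectured that these are dictatorships.

New mechanisms appear without single-peakedness. Take $q(y)=1/(1-2\min\{y,\frac12\}^2)$. Example 1 gives a continuous, anonymous, surjective and strategyproof mechanism that builds at $1/2$ when two agents are at $0$ and $3/4$. When the second agent moves right to $1$, the facility moves *left*, to about $0.29$. No phantom median behaves in this way. Here the phantom at $1/2$ has slid to a point that both agents prefer. We show that, under mild assumptions, sliding describes the general case.

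**Contributions**

- For regular $q$, every strategyproof mechanism with interval range is a sliding phantom mechanism. For continuous or anonymous mechanisms we obtain an equivalence (Theorem 1). This contains [10, Theorem 5].
- For piecewise linear $q$, we list explicitly the continuous or anonymous strategyproof mechanisms with interval range. We also list all surjective strategyproof mechanisms, apart from their behaviour when some agent reports $0$ or $1$ (Theorem 2).
- For regular $q$, we give a necessary and sufficient condition for the dictatorship conjecture to hold (Theorem 3). It also holds for a generic continuous $q$.
- For every continuous $q$, either the median is strategyproof or every strategyproof mechanism has total cost ratio at least $n-1$ (Theorem 4). Table 1 gives our other approximation results.

| Objective | Stated in [10] | This paper: all strategyproof mechanisms |
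|---|---|---|
| Total cost | $r_q$ for phantom mechanisms | $(n-1)r_q$ (Thm. 5) |
| Maximum cost | $2r_q$ for phantom mechanisms | $2r_q$ (Cor. 3) |
| Maximum cost, $\lvert q'\rvert\le q$ | $2e$ (corrected in Section 7.2) | $2e^{1/4}$ (Thm. 6) |

*Table 1: Worst-case ratios of deterministic mechanisms, where $r_q=\max q/\min q$. The entries in the last column are tight, the first two for each prescribed value $r_q>1$.*

## 2 Related Work

Phantom mechanisms and generalized medians are due to Moulin [13]. Border and Jordan [6] and Massó and Moreno de Barreda [12] treated symmetric single-peaked preferences. The latter paper shows that further strategyproof rules exist when the range has gaps, so a condition on the range is needed even for constant $q$. Brandt et al. [7] characterized the continuous strategyproof rules, anonymous or not, on any single-peaked domain in which every point is a peak. The characterization in [10] is derived from theirs.

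Preferences that are not single-peaked have mostly been studied with finitely many alternatives. Barberà et al. [3] describe domains on which a given generalized median is strategyproof; see also Bonifacio et al. [5]. Our Proposition 1 is a computation of this kind. Chatterji et al. [8] introduced semi-single-peaked domains, and Achuthankutty and Roy [1] studied partially single-peaked ones. Closest in spirit is the work of Chatterji and Zeng [9]. They classify non-dictatorial unidimensional domains, using the unique seconds property of Aswal et al. [2], and find both dictatorship on an interval and dependence on non-peak information. Both phenomena occur here. Their theorems concern connected domains of strict orders on a finite set, whereas we have a continuum of alternatives, ties, and one preference per peak.

We use the option set method of Barberà and Peleg [4]. The approximation framework is that of Procaccia and Tennenholtz [14]. Ma et al. [11] study location-dependent costs that are additive rather than multiplicative.

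## 3 Model

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $X=[0,1]$, and let $q:X\to\mathbb R_{>0}$ be continuous. An agent at $x$ has cost $c(x,y)=q(y)|x-y|$ for a facility at $y$. A *favourite* of $x$ in a set is a minimizer of $c(x,\cdot)$ on that set. We write
$$L(y)=c(0,y)=yq(y),\qquad R(y)=c(1,y)=(1-y)q(y).$$

Mechanisms in [10] take $q$ as an input, but strategyproofness constrains each $q$ separately. We therefore fix $q$, and a *mechanism* is a map $f:X^N\to X$. In particular, all mechanisms are deterministic.

**Definition 1.** A mechanism $f$ is *strategyproof* if $c(x_i,f(\mathbf x))\le c(x_i,f(x_i',\mathbf x_{-i}))$ for all $i,\mathbf x,x_i'$. It is *anonymous* if it is invariant under permutations of the reports. It is a *dictatorship* if there is an $i$ with $f(\mathbf x)=x_i$ for all $\mathbf x$. It has *interval range* if $f(X^N)$ is an interval.

Both continuous and surjective mechanisms have interval range. We write $t_S$ when all agents in $S$ report $t$. The model is symmetric under the *reflection* $y\mapsto1-y$, which replaces $q$ by $\bar q(y)=q(1-y)$ and exchanges the roles of $L$ and $R$. We use reflected statements freely.

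## 4 Beyond Single-Peaked Preferences

**Definition 2.** A scaling function is *regular* if:

- **(P1)** for some $\delta>0$, every $c(x,\cdot)$ is strictly decreasing on $[x-\delta,x]\cap X$ and strictly increasing on $[x,x+\delta]\cap X$;
- **(P2)** no $c(x,\cdot)$ is constant on an interval of positive length.

If all preferences are single-peaked, meaning that costs strictly increase away from the peak, then $q$ is regular. Any $K$-Lipschitz $q$ satisfies (P1), since for $x\le y<y'\le x+\delta$,
$$c(x,y')-c(x,y)\ge(\min q-K\delta)(y'-y).$$
Condition (P2) fails only if $q(y)=\kappa/|x-y|$ on an interval, for some $\kappa>0$ and $x\in X$. So every piecewise polynomial scaling function is regular, as is every scaling function analytic on $X$.

**Lemma 1.**

1. Let $y<t\le x<x'$. If $c(x',t)\le c(x',y)$, then $c(x,t)<c(x,y)$.
2. If $c(x,w)\le c(x,y)$, then $|x-w|\le r_q|x-y|$. There is $\delta_0>0$ such that $r_q$ can be replaced by $1.01$ whenever $|x-y|\le\delta_0$.
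3. If $q$ is regular, there is $\delta_1>0$ such that an agent within distance $\delta_1$ of a closed interval has its nearest point as her only favourite in it.

*Proof.* The ratio $c(x,t)/c(x,y)=\frac{q(t)}{q(y)}\frac{x-t}{x-y}$ is strictly increasing in $x\ge t$, which gives part 1. In part 2 we have $|x-w|\le\frac{q(y)}{q(w)}|x-y|$. Hence $|w-y|\le(r_q+1)|x-y|$, and uniform continuity gives $\delta_0$. For part 3, take $\delta_1=\delta/r_q$ and combine part 2 with (P1). ∎

By part 1, all preferences are single-peaked exactly when $L$ is strictly increasing and $R$ is strictly decreasing. The condition $|q'|\le q$ of [10, Theorem 4] is sufficient for this. It is not necessary, as $q(y)=1+2y^2$ shows.

## 5 Characterization of Strategyproof Mechanisms

### 5.1 Finding the Phantoms

With single-peaked preferences, the phantoms are the outcomes at profiles in $\{0,1\}^N$. This fails here, so we read them from profiles in which all reports are close together. Throughout this subsection, $q$ is any continuous scaling function.

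The *option set* $O_S(\mathbf x_{-S})$ of a coalition $S$ is the range of $f(\cdot,\mathbf x_{-S})$. The next lemma is standard.

**Lemma 2.** If $f$ is strategyproof, then $f(t_S,\mathbf x_{-S})$ is a favourite of $t$ in $O_S(\mathbf x_{-S})$, and this set is closed. In particular, a coalition obtains any of its options by reporting that option.

*Proof.* Start from any reports of $S$ and change them to $t$ one at a time. No change increases the cost of the outcome for an agent at $t$. If $t$ is in the closure of the option set, the resulting cost is $0$, so $t$ is an option. ∎

Consequently the two-agent mechanism $g_S(u,v)=f(u_{N\setminus S},v_S)$ is strategyproof and has the same range as $f$.

Let $g$ be a strategyproof two-agent mechanism with interval range $J$. Call $z$ a *left point* if there are pairs $u<v$ in $J$, with both entries arbitrarily close to $z$, such that $g(u,v)=u$. Define *right points* in the same way, with $g(u,v)=v$.

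**Lemma 3.** No left point is smaller than a right point.

*Proof.* Call a pair $u<v$ in $J$ *short* if its length $d=v-u$ is at most $\delta_0$. Each agent can obtain the other's report by copying it. By Lemma 1(2), a short pair therefore satisfies
$$u-0.01d\le g(u,v)\le v+0.01d.\tag{1}$$

Let $(u,v)$ and $(u',v')$ be short, with $u'=u+hd$, $0\le h\le\frac14$ and $v\le v'\le v+0.3d$. We claim that
$$g(u,v)\le u+0.5d\quad\Longrightarrow\quad g(u',v')\le u+0.6d.$$
Choose coordinates in which $u=0$ and $v=1$. Facing $v$, an agent at $u'$ can obtain $g(u,v)\in[-0.01,0.5]$. Hence
$$g(u',v)\le h+1.01\max\{h+0.01,\,0.5-h\}<0.52.$$
By (1), $g(u',v')\le1.313$. If $g(u',v')>0.6$, an agent at $v$ facing $u'$ can obtain a point within $0.4$ of herself. Then $g(u',v)\ge1-0.404$, a contradiction. This proves the claim. If $h=\frac14$, its conclusion puts $g(u',v')$ to the left of the midpoint of $u'$ and $v'$, so the claim can be applied again.

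Now suppose a left point is smaller than a right point. Choose short pairs $(u_0,v_0)$ and $(u^*,v^*)$ near these two points, with $g(u_0,v_0)=u_0$ and $g(u^*,v^*)=v^*$. If they are near enough, then $0<v^*-v_0\le1.2(u^*-u_0)$.

Walk along the segment from the first pair to the second. At each step increase $u$ by a quarter of the current length, except that the last step may be shorter. All pairs on the segment are short, and their lengths are bounded away from $0$. So the walk is finite, and the claim applies at every step. It gives $g(u^*,v^*)<v^*$, a contradiction. ∎

A *phantom system* is a family $a=(a_S)_{S\subseteq N}$ in $X$ with $a_S\le a_T$ whenever $S\subseteq T$. We omit braces around single agents. Intuitively, $S$ can pull the facility to the right as far as $a_S$, and to the left as far as $a_{N\setminus S}$.

**Lemma 4.** Let $f$ be strategyproof with interval range $J$, for any positive number of agents. There is a phantom system with $J=[a_\varnothing,a_N]$ such that, for every $S$ and $\mathbf x$,
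$$f(\mathbf x)\le t\le a_S\ \text{ or }\ a_{N\setminus S}\le t\le f(\mathbf x)\quad\Longrightarrow\quad f(t_S,\mathbf x_{-S})=t.\tag{2}$$
In particular, for $u\le v$ in $J$,
$$f(u_{N\setminus S},v_S)=\begin{cases}v&\text{if }v\le a_S,\\ u&\text{if }a_S\le u.\end{cases}\tag{3}$$
Property (3) determines $a_S\in J$ uniquely.

*Proof.* Assume $J$ is not a single point. Let $a_S$ be the supremum of the right points of $g_S$, or $\min J$ if there are none. By Lemma 3, every left point of $g_S$ is at least $a_S$. Clearly $a_\varnothing=\min J$ and $a_N=\max J$.

Let $O=O_S(\mathbf x_{-S})$, and suppose $f(\mathbf x)\le t\le a_S$ but $t\notin O$. Let $z$ be the largest point of $O$ below $t$. As $v\downarrow z$, the outcome $w=f(v_S,\mathbf x_{-S})$ tends to $z$, by Lemmas 1(2) and 2. Since $w\notin(z,t]$, eventually $w\le z<v$. Lemma 2, applied to $N\setminus S$, gives $g_S(w,v)=w$. So $z<a_S$ is a left point of $g_S$, a contradiction.

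In the other case of (2), the reflected argument produces a right point of $g_{N\setminus S}$ above $a_{N\setminus S}$, again a contradiction.

Applying (2) to unanimous profiles gives (3). Two different values of $a_S$ would give conflicting outcomes in (3), so $a_S$ is unique. Finally, suppose $S\subseteq T$ and $u=a_T<a_S=v$. Then $f(u_{N\setminus S},v_S)=v$, so $f(u_{N\setminus T},v_T)=v$ by Lemma 2. This contradicts (3) for $T$. ∎

We call $a$ the phantom system of $f$. By uniqueness, the reflected mechanism has phantoms $\bar a_S=1-a_{N\setminus S}$, and the two agents of $g_S$ have phantoms $a_{N\setminus S}$ and $a_S$.

Agent $i$ is *dominant* if $a_{N\setminus i}<a_i$. **At most one agent is dominant:** if $i$ is dominant and $j\ne i$, then $a_j\le a_{N\setminus i}<a_i\le a_{N\setminus j}$.

We now fix the report $x$ of one agent $i$. Put $N'=N\setminus i$, let $f_x$ be the resulting strategyproof mechanism for $N'$, and let $J_x$ be its range. For $S\subseteq N'$, put $I_S=[a_S,a_{S\cup i}]$.

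**Lemma 5.** Let $f$ be strategyproof with interval range. Suppose that $i$ is not dominant, or that $f$ is continuous. Then $J_x$ is an interval, which in the first case contains $[a_i,a_{N'}]$. Each phantom $b_S(x)$ of $f_x$ is a favourite of $x$ in $I_S\cap J_x$. If $x\in I_S$, then $b_S(x)=x$.

*Proof.* If $f$ is continuous, then $J_x$ is an interval. Suppose instead that $a_i\le a_{N'}$, and let $y\in J_x$. By (2), $J_x$ contains $[y,a_{N'}]$ if $y\le a_{N'}$, and it contains $[a_i,y]$ if $y\ge a_i$. Hence $J_x$ is an interval containing $[a_i,a_{N'}]$.

Write $b=b_S(x)$ and $T=N'\setminus S$. We have $f_x(b_{N'})=b$. If $b<t=a_S$, then (2) for $f$ gives $f_x(b_T,t_S)=t$. Thus $t\in J_x$, and (3) for $f_x$ says that this outcome is $b$, a contradiction. So $b\ge a_S$, and by reflection $b\le a_{S\cup i}$.

Let $t\in I_S\cap J_x$. Let the others report $(b_T,t_S)$ if $t>b$, and $(t_T,b_S)$ if $t<b$. By (3) for $f_x$, agent $i$ obtains $b$ by reporting $x$. By (3) for $f$, she obtains $t$ by reporting $t$. Hence $c(x,b)\le c(x,t)$. Finally, if $x\in I_S$, then $f(x_N)=x$, so $x\in J_x$ and $b=x$. ∎

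### 5.2 Sliding Phantom Mechanisms

Starting from the point of $[s,t]$ nearest to $x$, move away from $x$ for as long as $c(x,\cdot)$ falls. We call the endpoint the *slide* $\sigma(x,[s,t])$. Formally,
$$\sigma(x,[s,t])=\begin{cases}\max\{y\in[s,t]:c(x,\cdot)\text{ is strictly decreasing on }[s,y]\},&x<s,\\ x,&s\le x\le t,\\ \min\{y\in[s,t]:c(x,\cdot)\text{ is strictly increasing on }[y,t]\},&x>t.\end{cases}$$

**Lemma 6.** In Lemma 5, suppose also that $q$ is regular. Then $b_S$ is continuous, $b_S(x)$ is a local minimizer of $c(x,\cdot)$ on $I_S$, and $b_S(x)=\sigma(x,I_S)$.

*Proof.* **Step 1: the endpoints of $J_x$ are continuous in $x$.** For continuous $f$ this follows from uniform continuity, so assume that $i$ is not dominant. If $\min J_x$ is discontinuous at $x$, there are sequences $x_k,x_k'\to x$ with
$$\min J_{x_k}\to\lambda,\qquad\min J_{x_k'}\to\lambda',\qquad\lambda<\lambda'\le a_i.$$
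Take $u\in(\lambda,\lambda')$ with $\lambda'-u<\delta_1$. For large $k$ we have $u\in J_{x_k}$, so $f_{x_k}(u_{N'})=u$. By Lemma 1(3), $f_{x_k'}(u_{N'})=\min J_{x_k'}$. Strategyproofness between $x_k$ and $x_k'$, in both directions, gives $c(x,u)=c(x,\lambda')$ in the limit. This holds for an interval of values $u$, contradicting (P2). The upper endpoint is symmetric.

**Step 2: $b_S$ is continuous.** Otherwise there are $x_k,x_k'\to x$ with $b_S(x_k)\to\lambda$ and $b_S(x_k')\to\lambda'>\lambda$. By Step 1, any $u<v$ in $(\lambda,\lambda')$ lie in both $J_{x_k}$ and $J_{x_k'}$ for large $k$. Let $S$ report $v$ and $N'\setminus S$ report $u$. By (3), the report $x_k$ yields $u$ and the report $x_k'$ yields $v$. As before, $c(x,u)=c(x,v)$, contradicting (P2).

**Step 3: $b=b_S(x)$ is a local minimizer on $I_S$.** Lemma 5 handles points of $I_S\cap J_x$. If $u\in I_S\setminus J_x$ is sufficiently close to $b$, then $b$ is the point of $J_x$ nearest to $u$, and $f_x(u_{N'})=b$ by Lemma 1(3). Agent $i$ could obtain $u$ by reporting it, so $c(x,b)\le c(x,u)$.

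**Step 4: $b_S(x)$ is the slide.** Write $I_S=[s,t]$. By Lemma 5 and reflection, we may assume $x>t$. Since $b_S(t)=t$, each $y\in(b_S(x),t)$ equals $b_S(x')$ for some $x'\in(t,x)$. For all $y'$ slightly larger than $y$, Step 3 gives $c(x',y)\le c(x',y')$. Lemma 1(1) then gives $c(x,y)<c(x,y')$.

Thus, on each closed subinterval of $(b_S(x),t)$, the maximum of $c(x,\cdot)$ is attained only at the right endpoint. So $c(x,\cdot)$ is strictly increasing on $[b_S(x),t]$. By Step 3, it is not strictly increasing on any longer interval $[y,t]\subseteq I_S$. ∎

**Definition 3 (Sliding Phantom Mechanism).** A *run* of a phantom system $a$ on a profile $\mathbf x$ removes agents one at a time until a single agent $j$ is left. When $i$ is removed, the current system is replaced by
$$a_S'=\sigma(x_i,[a_S,a_{S\cup i}])$$
for all sets $S$ of remaining agents. The run ends with a *final interval* $[a_\varnothing,a_j]$. A mechanism $f$ *follows* the run if $f(\mathbf x)$ is a favourite of $x_j$ in the final interval.

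A run is *admissible* if no agent is dominant at the time of her removal. A *sliding phantom mechanism* is one that, for some $a$, follows every admissible run on every profile.

The new family $a'$ is again a phantom system, because $\sigma$ is nondecreasing in both endpoints. Indeed, suppose $s\le s'$ and $t\le t'$ give slides $d>d'$. Then $s'\le d'<d\le t$, which requires $x>t'$ or $x<s$. In the first case $c(x,\cdot)$ is strictly increasing on $[d',t]$, contradicting the minimality of $d$. The second case is symmetric.

Admissible runs always exist, since at most one agent is dominant. So the phantoms determine a sliding phantom mechanism up to the ties of the last agent. We can now state the main theorem.

**Theorem 1.** Let $q$ be regular and let $f$ have interval range.

1. If $f$ is strategyproof, then it is a sliding phantom mechanism.
2. If $f$ is continuous or anonymous, then $f$ is strategyproof if and only if, for some phantom system, it follows every run on every profile.

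For anonymous $f$, the system in part 2 can be taken to be $a_S=p_{|S|}$ with $p_0\le\dots\le p_n$, and it suffices that $f$ follows the runs in the order $1,\dots,n$.

*Proof.* Let $f$ be strategyproof, and take an admissible run of its phantom system. After each step, fix the reports of the removed agents. By Lemmas 5 and 6 and induction, the resulting mechanism has interval range, and its phantom system is the current system of the run. So the final interval is the last agent's option set, and $f$ follows the run. This proves part 1.

If $f$ is continuous, it stays continuous when reports are fixed, so the same argument applies to every run. If $f$ is anonymous, uniqueness in Lemma 4 shows that $a_S$ depends only on $|S|$. This symmetry persists during a run. Since at most one agent is dominant, none is while two or more remain. So every run is admissible.

Conversely, suppose $f$ follows all runs in some fixed order ending with $j$. The final interval does not depend on $x_j$ and contains all of $j$'s options. She obtains a favourite in it by reporting truthfully, so she cannot gain by lying. In part 2 this applies to every $j$. Under anonymity, one $j$ suffices. ∎

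The *generalized median* with phantom system $a$ is
$$M_a(\mathbf x)=\max_{S\subseteq N}\min\big(\{a_S\}\cup\{x_j:j\in S\}\big).$$
For $a_S=p_{|S|}$ it equals $\operatorname{med}\{x_1,\dots,x_n,p_0,\dots,p_n\}$ [13]. Fixing $x_i$ in $M_a$ gives the generalized median with phantoms $\max\{a_S,\min\{x_i,a_{S\cup i}\}\}$. These are the points of $[a_S,a_{S\cup i}]$ nearest to $x_i$. So a run computes $M_a$ if every slide, and the final choice, is a nearest point. This always happens under single-peakedness.

**Corollary 1.** If all preferences are single-peaked, the strategyproof mechanisms with interval range are exactly the generalized medians. The anonymous ones are exactly the phantom medians.

This recovers [10, Theorem 5], with continuity weakened to interval range. In general, sliding cannot be dispensed with.

**Example 1.** Let $q(y)=1/(1-2\min\{y,\frac12\}^2)$, which is regular and nondecreasing. For $y<\frac12<x$, the derivative of $c(x,\cdot)$ at $y$ has the sign of $4xy-2y^2-1$. So the favourite of $x$ in $[0,\frac12]$ is
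$$F(x)=\begin{cases}\min\{x,\frac12\},&x\le\frac34,\\ x-\sqrt{x^2-\frac12},&x>\frac34,\end{cases}$$
and $c(x,\cdot)$ is increasing on $[F(x),\frac12]$. Let $f(\mathbf x)=\min_ix_i$ if this is at least $\frac12$, and $f(\mathbf x)=\max_iF(x_i)$ otherwise. This mechanism is continuous, anonymous and surjective. It is not a generalized median, since $f(0,\dots,0,x)=F(x)$ decreases on $[\frac34,1]$.

To check strategyproofness for agent $i$, put $z=\min_{j\ne i}x_j$. If $z<\frac12$, her option set is $[\max_{j\ne i}F(x_j),\frac12]$, and she receives her favourite in it. If $z\ge\frac12$, her option set is $[F(z),z]$, and she receives its nearest point. For $x_i\le z$ this is a favourite, because $q$ is nondecreasing. For $x_i>z$, Lemma 1(1) reduces the claim to $R(z)\le R(y)$ on $[F(z),z]$. This is clear for $y\ge\frac12$. If $F(z)\le y<\frac12$, then $z>\frac34$ and $R(z)<\frac12<R(y)$.

### 5.3 Piecewise Linear Scaling Functions

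For piecewise linear $q$, the characterization can be made explicit. Call $a$ *compatible* with $q$ if the following conditions hold for $(q,a)$ and for the reflection $(\bar q,\bar a)$.

- **(C1)** For each agent $i$, the point $a_i$ minimizes $R$ on $[a_\varnothing,a_i]$.
- **(C2)** For each $C\subseteq N$ with $|C|\ge2$, the function $R$ is nonincreasing on $[\max_{j\in C}a_{C\setminus j},\,a_C]$.

For $a_S=p_{|S|}$, these two conditions say that every $t\in[p_1,p_n]$ minimizes $R$ on $[p_0,t]$.

**Proposition 1.** For any continuous $q$, the mechanism $M_a$ is strategyproof if and only if $a$ is compatible with $q$.

*Proof.* ($\Rightarrow$) Let agent $i$ be at $1$. For (C1), let the others report $y\in[a_\varnothing,a_i]$. She obtains $a_i$ and could obtain $y$. For (C2), take $i\in C$ and $y<t$ in the stated interval. Let $C\setminus i$ report $t$ and $N\setminus C$ report $y$. She obtains $t$ and could obtain $y$. The reflected conditions follow because the reflection of $M_a$ is $M_{\bar a}$.

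($\Leftarrow$) Agent $i$ receives the nearest point of her option set $[s,t]=[M_a(0,\mathbf x_{-i}),M_a(1,\mathbf x_{-i})]$. By Lemma 1(1) and reflection, it suffices to show that $t$ minimizes $R$ on $[s,t]$.

Assume $s<t$, and let $C$ attain the maximum defining $t$. Then $i\in C$, $a_C\ge t\ge a_i$ and $a_{C\setminus i}\le s$. Given $y\in[\max\{s,a_i\},t)$, choose a minimal $C'\subseteq C$ with $a_{C'}>y$. It contains $i$ and at least one other agent. By (C2), $R$ is nonincreasing on $[y,a_{C'}]$. By continuity, $R$ is therefore nonincreasing on $[\max\{s,a_i\},t]$. If $s<a_i$, then (C1) handles the remaining points. ∎

We need one more fact about dominant agents.

**Lemma 7.** Let $q$ be continuous, and let $g$ be a surjective strategyproof two-agent mechanism with $\alpha=a_2<a_1=\beta$. Then $g(u,v)\le\alpha$ whenever $0<u\le\alpha$, and $g(u,v)\ge\beta$ whenever $\beta\le u<1$.

*Proof.* By Lemma 5, agent 1's option set always contains $[\alpha,\beta]$. Suppose $0<u\le\alpha<g(u,v)$, and put $z=\min\{g(u,v),\beta\}$. By Lemma 2 and (2), $g(u,z)=z$, so $c(u,z)\le c(u,\alpha)$. By (3), $g(0,\alpha)=\alpha$, so $c(0,\alpha)\le c(0,z)$. These two inequalities contradict the reflection of Lemma 1(1). The second statement is symmetric. ∎

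**Theorem 2.** Let $q$ be piecewise linear.

1. A continuous or anonymous mechanism with interval range is strategyproof if and only if it equals $M_a$ for a compatible $a$.
2. Every surjective strategyproof mechanism agrees on $(0,1)^N$ with $M_a$, for a compatible $a$ with $a_\varnothing=0$ and $a_N=1$. Conversely, each such $M_a$ is surjective and strategyproof.

*Proof.* We first show that $b_S(x)$ in Lemma 6 is the point of $I_S=[s,t]$ nearest to $x$. Let $x>t$. On each linear piece of $q$ within $[s,t]$, the cost $q(y)(x-y)$ is strictly decreasing or strictly concave. So its local minimizers on $[s,t]$ lie among $s$, $t$ and the breakpoints of $q$. The continuous function $b_S$ thus takes finitely many values on $[t,1]$, and it is constantly $b_S(t)=t$ there. The case $x<s$ is symmetric.

Hence, for strategyproof $f$ with interval range, the final interval of an admissible run is the last agent's option set under $M_a$. It remains to examine her choice.

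*Part 1.* By Proposition 1, it suffices to show that a strategyproof $f$ equals $M_a$. If $f$ is continuous, the last agent's choice is continuous in her report, and the argument above shows that it is the nearest point.

If $f$ is anonymous, stop when two agents remain, with phantoms $\alpha\le\gamma\le\beta$ and reports $u\le v$. Each agent's option set is the interval between $\gamma$ and the point of $[\alpha,\beta]$ nearest to the other's report. If $u\le\gamma\le v$, these sets meet only in $\gamma$, which is then the outcome. By reflection, we may now assume $v<\gamma$.

If $v\ge\alpha$, the agent at $v$ can obtain $v$, so the outcome is $v$. If $v<\alpha$, apply the previous case to $(u,z)$ for each $z\in[\alpha,\gamma)$. It shows that $z$ is a favourite of $u$ in $[z,\gamma]$. So $c(u,\cdot)$ is nondecreasing on $[\alpha,\gamma]$, and strictly increasing by (P2). The outcome is therefore $\alpha$. In each case it equals $\operatorname{med}\{u,v,\alpha,\gamma,\beta\}$.

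*Part 2.* We show that the phantom system of $f$ is compatible. By reflection, it is enough to check (C1) and (C2) for $(q,a)$.

For (C2), take $y<t$ in the stated interval and a non-dominant $i\in C$. When $i$ reports $1$, the remaining mechanism has phantoms $b_S=a_{S\cup i}$, and its range $[a_i,1]$ contains $y$. Let $C\setminus i$ report $t$ and $N\setminus C$ report $y$. By (3), agent $i$ obtains $t$ by reporting $1$ and obtains $y$ by reporting $y$. So $R(t)\le R(y)$.

For (C1), we may assume $0<a_i<1$. Consider the two-agent mechanism between $i$ and the block $N\setminus i$, with reports $x\in(a_i,1)$ and $y\in(0,a_i)$ respectively.

- The outcome is at least $a_i$. If $i$ is dominant, this is Lemma 7. Otherwise, fixing her report leaves a range whose minimum is the point of $[0,a_i]$ nearest to $x$.
- The outcome is at most $a_i$. If the block is dominant, this is Lemma 7. Otherwise, fixing its report leaves a range whose maximum is the point of $[a_i,1]$ nearest to $y$.

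Agent $i$ could obtain $y$, so $c(x,a_i)\le c(x,y)$. Letting $x\to1$ gives (C1).

By Proposition 1, the left endpoint of a final interval minimizes $L$ on it, and the right endpoint minimizes $R$. By Lemma 1(1), an agent in $(0,1)$ has the nearest point as her only favourite. So $f=M_a$ on $(0,1)^N$. The converse follows from Proposition 1. ∎

The restriction to $(0,1)^N$ is necessary. For $q(y)=1+2\min\{y,1-y\}$, the mechanism $\max\{x_1,\min\{x_2,\frac12\}\}$ is strategyproof, and an agent at $0$ is indifferent between $\frac12$ and $1$. The mechanism stays strategyproof if we change its outcome to $1$ when $x_1=0$ and $x_2>\frac23$.

## 6 The Dictatorship Conjecture

Call $q$ *dictatorial* if every surjective strategyproof mechanism for $q$ is a dictatorship. We begin with a restriction that holds for every continuous $q$.

**Lemma 8.** Let $f$ be strategyproof with interval range $J$. If $1\in J$, then $R$ is nonincreasing on $[\max_ia_i,1]$. If $0\in J$, then $L$ is nondecreasing on $[0,\min_ia_{N\setminus i}]$.

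*Proof.* We prove the first statement by induction on the number of agents. Put $A=\max_ia_i$. For one agent, $A=1$. Otherwise, fix the report of a non-dominant agent $i$ at $1$. By Lemma 5, the remaining mechanism has interval range containing $[a_i,1]$. Let $b_j$ be its largest single-agent phantom. By induction, $R$ is nonincreasing on $[b_j,1]$.

If $A\le u<v\le b_j$, let $j$ report $v$ and let all agents other than $i,j$ report $u$. By (3), agent $i$ obtains $v$ by reporting $1$ and obtains $u$ by reporting $u$. So $R(v)\le R(u)$, which completes the induction. The second statement is the reflection of the first. ∎

**Corollary 2.** If $L$ is monotone on no interval $[0,\varepsilon]$ and $R$ is monotone on no interval $[1-\varepsilon,1]$, then $q$ is dictatorial. Hence the dictatorial functions are residual among the continuous scaling functions in the uniform topology.

*Proof.* For a surjective strategyproof mechanism, Lemma 8 gives $i,j$ with $a_i=1$ and $a_{N\setminus j}=0$. Monotonicity of $a$ forces $i=j$, and (2) makes $i$ a dictator. For each $k$, the functions $q$ with $L$ monotone on $[0,1/k]$ form a closed set with empty interior. The same holds for $R$ on $[1-1/k,1]$. ∎

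In particular, a surjective mechanism that ignores $q$ and is strategyproof for every $q$ is a dictatorship. This confirms the conjecture of [10] for such mechanisms. When the mechanism may depend on $q$, the answer for regular $q$ is as follows.

**Theorem 3.** For any $n\ge2$, a regular $q$ is non-dictatorial if and only if $q$ or $\bar q$ satisfies one of the following for some $p\in(0,1]$.

- **(D1)** The point $p$ minimizes $R$ on $[0,p]$, and every $y\in[0,p]$ minimizes $L$ on $[y,1]$.
- **(D2)** The function $1/q$ is concave on $[0,p]$.

*Proof.* ($\Leftarrow$) By reflection, assume that $q$ satisfies the condition. Under (D1), put $F(x)=\min\{x,p\}$. By Lemma 1(1), $F(x)$ is a favourite of $x$ in $[0,p]$, and $c(x,\cdot)$ is nondecreasing on $[F(x),p]$.

Under (D2), the sublevel sets $\{y\in[0,p]:|x-y|\le\kappa/q(y)\}$ are intervals. In particular, $L$ is nondecreasing on $[0,p]$. Since $L(0)=0$ and $L$ is positive elsewhere, we can shrink $p$ so that every $y\le p$ minimizes $L$ on $[y,1]$. Let $F(x)$ be any favourite of $x$ in $[0,p]$. Again $c(x,\cdot)$ is nondecreasing on $[F(x),p]$.

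In both cases, let $f(\mathbf x)=\max\{x_1,F(x_2)\}$. This is surjective and is not a dictatorship. Agent 1 receives the nearest point of $[F(x_2),1]$, which is a favourite by Lemma 1(1). Agent 2 has no influence if $x_1\ge p$, and otherwise receives a favourite in her option set $[x_1,p]$. So $f$ is strategyproof.

($\Rightarrow$) Let $f$ be surjective, strategyproof and not a dictatorship. Suppose first that $\{a_S,a_{N\setminus S}\}=\{0,1\}$ for every $S$. By (2), an agent with $a_i=1$ would be a dictator, so all $a_i$ are $0$. By Lemma 8, $R$ is nonincreasing on $X$. Then $\bar q$ satisfies (D1) with $p=1$.

Otherwise, some $g_S$ gives a two-agent mechanism $g$ with phantoms $\alpha=a_2\le a_1=\beta$ and $(\alpha,\beta)\ne(0,1)$. After reflecting if necessary, $\alpha>0$. By Lemma 8, $L$ is nondecreasing on $[0,\alpha]$. Let $\ell(x)\in[0,\alpha]$ be the lower end of agent 1's option interval when agent 2 reports $x$. Lemma 6 applies to $\ell=b_\varnothing$, and $\ell(\alpha)=\alpha$.

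**Case 1** ($\ell(1)=0$). Each $y\in(0,\alpha)$ equals $\ell(x)$ for some $x>\alpha$, so it locally minimizes $c(x,\cdot)$. Thus
$$1/q(z)\le(x-z)/c(x,y)\quad\text{for $z$ near $y$},$$
with equality at $y$. A continuous function that is locally supported from above by an affine function at every interior point is concave. (Otherwise, subtract a chord below which it dips, and consider the leftmost minimizer of the difference.) So (D2) holds.

**Case 2** ($\ell(1)>0$ and $\alpha<\beta$). Let $u\in(0,\alpha]$. The outcome $g(u,1)$ is a favourite of $u$ in $[\ell(1),1]$, and it is at most $\alpha$ by Lemma 7. By (3), agent 2 can obtain every point of $[u,\alpha]$, so $R(g(u,1))\le\min_{[u,\alpha]}R$. Let $p$ be a limit point of $g(u,1)$ as $u\downarrow0$. Then $0<p\le\alpha$, and $p$ minimizes $L$ on $[p,1]$ and $R$ on $[0,p]$. So (D1) holds.

**Case 3** ($\ell(1)>0$ and $\alpha=\beta$). Neither agent is dominant, so both have interval option sets. Hence $p=g(0,1)>0$ minimizes $L$ on $[p,1]$ and $R$ on $[0,p]$. If $p\le\alpha$, then (D1) holds.

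If $p>\alpha$, consider the mechanism $1-g(1-x_2,1-x_1)$ for $\bar q$. Both its agents have phantom $1-\alpha>0$, and its outcome at $(0,1)$ is $1-p<1-\alpha$. So Case 1 or the preceding paragraph applies to $\bar q$. ∎

**Example 2.** Let $q(y)=1+k\min\{y,1-y\}$ with $k>0$. Condition (D2) fails. For $k\le2$, condition (D1) holds with $p=\frac12$. For $k>2$, we have $R>R(0)$ on $(0,\frac12]$ and $L(\frac12)>L(1)$, so (D1) fails. Thus $q$ is dictatorial exactly when $k>2$.

The V-shaped function in [10, Figure 1] satisfies (D1) with $p=\frac16$, so it is not dictatorial.

## 7 Approximation Ratio Results

The total cost of $y$ is $\sum_ic(x_i,y)$, and its maximum cost is $\max_ic(x_i,y)$. For either objective, the *ratio* of $f$ is the least $\rho$ such that, on every profile, the value of $f$ is at most $\rho$ times the optimum. A mechanism with finite ratio returns $y$ when all agents report $y$. It is therefore surjective, and our results apply without assuming continuity or anonymity.

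### 7.1 Total Cost

A ratio independent of $n$ is possible exactly when preferences are weakly single-peaked.

**Theorem 4.** Let $q$ be continuous. If $L$ is nondecreasing and $R$ is nonincreasing, the median is strategyproof and has total cost ratio at most $r_q$. Otherwise, every strategyproof mechanism has total cost ratio at least $n-1$.

*Proof.* In the first case, every phantom system is compatible. The median minimizes total distance, so its ratio is at most $r_q$, as observed in [10].

In the second case, assume by reflection that $R$ is not nonincreasing. By Lemma 8, a strategyproof mechanism with finite ratio has some $a_i>0$. Put agent $i$ at $v=a_i$ and the others at $u<v$. By (3), the outcome is $v$. Comparing it with $u$ gives a ratio of at least $(n-1)q(v)/q(u)$. Now let $u\uparrow v$. ∎

A dictatorship has total cost ratio at most $(n-1)r_q$ and maximum cost ratio at most $2r_q$ [10]. Neither bound can be improved in general.

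**Theorem 5.** For every $r>1$, there is a piecewise linear $q$ with $r_q=r$ for which every strategyproof mechanism has total cost ratio at least $(n-1)r$.

*Proof.* Take $0<\eta<\min\{\frac14,\frac{r-1}2\}$. Let $q$ be symmetric about $\frac12$ and interpolate linearly between
$$q(0)=1,\qquad q(\eta)=r,\qquad q(\eta+\eta^2)=q(\tfrac12)=1.$$
Condition (D2) fails, since $1/q$ is strictly convex near $0$. As $L(\eta)>L(\eta+\eta^2)$, condition (D1) would require $p<\eta$. But then
$$R(p)=(1-p)\big(1+(r-1)p/\eta\big)>1=R(0).$$
By Theorem 3, every strategyproof mechanism with finite ratio is a dictatorship. Put the dictator at $\eta$ and the others at $0$. The total cost is $(n-1)r\eta$, whereas building at $0$ costs $\eta$. ∎

### 7.2 Maximum Cost

**Corollary 3.** For the scaling function of Theorem 5, every strategyproof mechanism has maximum cost ratio at least $2r$.

*Proof.* Put the dictator at $\eta$ and the others at $1-\eta$, and compare with building at $\frac12$. ∎

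For single-peaked preferences, much better ratios are possible.

**Theorem 6.** Over scaling functions with $|q'|\le q$ outside a countable set, the best worst-case maximum cost ratio of a strategyproof mechanism is $2e^{1/4}$. Over all scaling functions with $L$ nondecreasing and $R$ nonincreasing, it is $3$.

*Proof.* Let $u$ and $v$ be the smallest and largest reports, and build at $y=\operatorname{med}\{u,v,\frac12\}$. This is a phantom median, and it is strategyproof on both classes by Proposition 1. Costs are nondecreasing away from each peak, so the midpoint $m=(u+v)/2$ is optimal. The ratio is thus at most $2q(y)/q(m)$.

By reflection, assume $m\le\frac12$. Then $y/2\le m\le y\le\frac12$. In the first class, $\log q$ is $1$-Lipschitz, so $q(y)/q(m)\le e^{1/4}$. In the second class,
$$\frac{q(y)}{q(m)}\le\frac{1-m}{1-y}\le\frac{1-y/2}{1-y}\le\frac32.$$

For the lower bounds, let $q$ be symmetric about $\frac12$, and let $f$ be strategyproof with finite ratio. If $a_1\ge\frac12$, put agent 1 at $\frac12$ and the others at $0$. Otherwise, put agent 1 at $1$ and the others at $\frac12$. By (3), the outcome is $\frac12$, so the ratio is at least $2q(\frac12)/q(\frac14)$. The functions $\exp(\operatorname{dist}(y,\{\frac14,\frac34\}))$ and $1/\max\{y,1-y\}$ give the two bounds. ∎

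This corrects the lower bound of $2e$ stated in [10, Corollary 6]. That bound substitutes $r_q=e$ into a construction with several interior extrema, which cannot have $r_q=e$ when $|q'|\le q$.

## 8 Discussion

For regular scaling functions, strategyproof mechanisms with interval range are still governed by phantoms when single-peakedness fails. The phantoms slide as the reports are processed, and the scaling function restricts where they can start. For piecewise linear functions these restrictions are explicit, and for some functions only dictatorships are both surjective and strategyproof.

Several cases remain open. For mechanisms that are neither continuous nor anonymous, Theorem 1 gives only a necessary form. For general regular $q$, we have no closed-form list of the phantom systems that occur. For irregular $q$, Lemma 4 still provides phantoms, but we have not shown that they determine the mechanism. We have also not treated ranges with gaps, randomized mechanisms, or the exact total cost ratio under $|q'|\le q$.

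## References

1. G. Achuthankutty and S. Roy. On top-connected single-peaked and partially single-peaked domains. MPRA Paper 78102, 2017.
2. N. Aswal, S. Chatterji and A. Sen. Dictatorial domains. *Economic Theory*, 2003.
3. S. Barberà, J. Massó and A. Neme. Maximal domains of preferences preserving strategy-proofness for generalized median voter schemes. *Social Choice and Welfare*, 1999.
4. S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
5. A. G. Bonifacio, J. Massó and P. Neme. Preference restrictions for simple and strategy-proof rules: local and weakly single-peaked domains. *Journal of Mathematical Economics*, 2023.
6. K. C. Border and J. S. Jordan. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 1983.
7. F. Brandt, M. Greger, E. Segal-Halevi and W. Suksompong. Optimal budget aggregation with star-shaped preferences. arXiv:2402.15904.
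8. S. Chatterji, R. Sanver and A. Sen. On domains that admit well-behaved strategy-proof social choice functions. *Journal of Economic Theory*, 2013.
9. S. Chatterji and H. Zeng. A taxonomy of non-dictatorial unidimensional domains. arXiv:2201.00496.
10. Y. He, A. Lam and M. Li. Facility location games with scaling effects. arXiv:2402.18908.
11. M. Ma, M. Xiao, T. Bai and B. Khoussainov. Facility location games with entrance fees. *AAAI*, 2023.
12. J. Massó and I. Moreno de Barreda. On strategy-proofness and symmetric single-peakedness. *Games and Economic Behavior*, 2011.
13. H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
14. A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
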